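# Decoding a Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with the Wasserstein loss outputs a fractional measure, but a tagging system must return whole tags. For a single tag, it is known that the loss can be decoded under every ground metric. In this paper we determine the ground metrics for which the same is true of multisets of tags. They are exactly the Kalmanson metrics, a class from the traveling salesman problem that includes lines, cycles and trees. For these metrics, systematic sampling rounds any prediction without changing its expected loss against any label. For every other metric the Wasserstein loss is inconsistent for some number of tags, whatever the decoder, and so is every loss that is convex in the softmax output or in its logits. For a generic metric outside the class, the Wasserstein loss fails already with four tags.

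## 1 Introduction

We study the problem of predicting several tags from a vocabulary of size $K$ that carries a metric. A natural score for such a prediction is the cost of the cheapest matching between the predicted tags and the true ones. It gives partial credit for a near miss, and it does not let one true tag account for many predictions.

Frogner, Zhang, Mobahi, Araya-Polo and Poggio [1] introduced the Wasserstein loss for multi-label learning. With exponent $p=1$, it extends the matching cost to fractional predictions, such as the output of a softmax layer. Their Proposition 5.2 bounds the semantic error of the highest-scoring class when each example has one tag. The proof uses the fact that the loss against a one-hot label is linear. With several tags the loss is no longer linear, and no guarantee is given for the decoded tags.

We ask for which ground metrics the missing guarantee exists: when does minimizing the Wasserstein loss, followed by some decoding rule, lead to the best tags? The answer is that the vocabulary must fit around a circle so that, among any four tags, the two crossing chords have the largest total length. This is Kalmanson's condition [2].

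A small example shows what can go wrong. Take the Euclidean lattice used in [1], with tags $a,b=(\pm1,0)$ and $c_1,c_2,c_3=(0,-1),(0,0),(0,1)$. Consider the four pairs of labels
$$\{a,a,a,b\},\ \{b,c_1,c_2,c_3\}\qquad\text{and}\qquad \{a,a,c_j,c_k\},\ \{a,b,b,c_i\},\tag{1}$$
where $\{i,j,k\}=\{1,2,3\}$. The measure $\frac32a+b+\frac12(c_1+c_2+c_3)$ is the midpoint of every pair. We will see that no four tags lie metrically between the members of every pair. If the eight labels are equally likely, the loss therefore strictly prefers a fractional prediction. Adding more tags to the vocabulary, in any positions, does not help.

Our contributions are the following. We give a linear-time decoder that is lossless for all Kalmanson metrics, with a sharp excess risk bound for its deterministic version. We show that every other metric contains one of three obstructions, each forcing a failure like (1). We then show that no change of convex loss on the same outputs can repair the failure. Together these results classify all finite ground metrics. Proofs are in the appendix.

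## 2 Related work

Consistency of multi-label surrogates has been studied for the Hamming and ranking losses [3]. Ramaswamy and Agarwal [4] introduced the least dimension of a consistent convex surrogate, recently bounded for the Jaccard measure in [5]. We use their general lower bound. That a polyhedral loss is consistent for the discrete loss it embeds is shown in [6], and our question can be read as asking when the Wasserstein loss embeds the matching cost. The estimator of [7] is consistent for a smoothed Wasserstein loss, but its predictions remain fractional.

A minimizer of the expected loss is a Wasserstein median [8]. On the line, an integral median can be read off from cumulative sums. In general the barycenter linear program is not totally unimodular [9], and multi-marginal transport can lack Monge solutions [10]. These results do not identify the metrics for which integrality holds. Our decoder is Madow's systematic sampling [11]. Similar rounding is used for fractional $k$-server configurations on the line and circle [12], and the link between integrality and edge directions of polytopes is standard in discrete convexity [13].

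The faces of the polytope of Lipschitz functions are described in [14]. The closest structural work is [15], which shows that the Kalmanson property is determined by the labeled combinatorial type of the dual polytope. Our list of obstructions is derived from split decomposition [16, 17] and from Tucker's theorem on consecutive ones [18, 19]. To our knowledge, neither the characterization of integrality nor that of consistency has appeared before.

## 3 Predicting tags with a Wasserstein loss

### 3.1 Problem setup and notation

Let $\mathcal K$ be a set of $K\ge2$ tags with a metric $d$. For $x\in\mathbb R^K$ write $x(S)=\sum_{\kappa\in S}x(\kappa)$. Fix $s\geq 1$ and put
$$\Delta_s=\{h\in\mathbb R_+^K:h(\mathcal K)=s\},\qquad B_s=\Delta_s\cap\mathbb Z^K.$$
Elements of $B_s$ are multisets of $s$ tags, which we call *bags*. Repetitions arise, for example, when several users tag one image. Dividing by $s$ gives the normalization of [1], and every label with rational entries is a normalized bag.

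Let $W(h,y)$ be the optimal transport cost between $h,y\in\Delta_s$ for the cost $d$. On bags it is the matching cost. By duality,
$$W(h,y)=\|h-y\|,\qquad \|x\|=\max_{f\in\mathrm{Lip}}\langle f,x\rangle\quad\text{for }x\in V=\{x:x(\mathcal K)=0\}.$$
Here $\mathrm{Lip}$ is the set of 1-Lipschitz functions modulo constants, a centrally symmetric polytope of dimension $K-1$.

Let $P$ be a distribution on $B_s$, thought of as the conditional law of the label given the input. We write
$$R_P(h)=\mathbb E_{y\sim P}W(h,y),\qquad R_P^*=\min_{z\in B_s}R_P(z).$$

### 3.2 Calibration and Kalmanson metrics

**Definition 3.1** (Calibration [4]). A *convex surrogate of dimension $n$* is a loss $L:C\times B_s\to\mathbb R_+$, convex in its first argument, with $C\subset\mathbb R^n$ convex. It is *calibrated* if there is a decoder $\psi:C\to B_s$ such that, for every $P$,
$$\inf_{u:\,R_P(\psi(u))>R_P^*}\mathbb E_PL(u,y)>\inf_{u}\mathbb E_PL(u,y).$$

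Calibration is equivalent to consistency: whenever the surrogate risk approaches its optimum, so does the matching cost of the decoded tags [4]. The Wasserstein loss is a convex surrogate of dimension $K-1$.

**Definition 3.2** (Kalmanson metric [2]). The metric $d$ is *Kalmanson* if $\mathcal K$ has a circular order such that, whenever four distinct tags $i,j,k,l$ occur in this order,
$$d(i,k)+d(j,l)\ge\max\{d(i,j)+d(k,l),\ d(i,l)+d(j,k)\}.\tag{2}$$

**Theorem 3.3.** *For any finite ground metric, the following are equivalent.*

- *(a) $d$ is Kalmanson.*
- *(b) For every $s$ and $h\in\Delta_s$, there is a random bag $Z$ with $\mathbb E\,W(Z,y)=W(h,y)$ for all $y\in B_s$.*
- *(c) For every $s$ and $P$, the minimum of $R_P$ over $\Delta_s$ is attained at a bag.*
- *(d) For every $s$, the Wasserstein loss is calibrated.*
- *(e) For every $s$, some convex surrogate of dimension $K-1$ is calibrated.*

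Clearly (b) implies (c), and (d) implies (e). Section 4 shows that (a) implies (b) and (d). Section 5 shows that both (c) and (e) fail when (a) fails.

## 4 Efficient decoding via systematic sampling

> **Algorithm 1.** Decoding a prediction $h\in\Delta_s$.
>
> Given a numbering $1,\dots,K$ of the tags satisfying (2):
>
> 1. Set $H_0=0$ and $H_k=h(1)+\dots+h(k)$.
> 2. Draw $U$ uniformly from $[0,1)$.
> 3. Return $Z(k)=\lfloor H_k+U\rfloor-\lfloor H_{k-1}+U\rfloor$ for $k=1,\dots,K$.

The output is a bag with $\mathbb EZ=h$. It is a set if all entries of $h$ are at most 1. Unbiased rounding usually increases a convex loss, but here Jensen's inequality is an equality for all labels at once.

**Proposition 4.1.** *If $d$ is Kalmanson, Algorithm 1 satisfies $\mathbb E\,W(Z,y)=W(h,y)$ for every $y\in B_s$.*

Any learning bound for the Wasserstein risk therefore applies unchanged to the decoded tags. For a deterministic decoder, let $\psi(h)$ be a most likely output of Algorithm 1. When $s=1$ this is the argmax rule of [1].

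**Corollary 4.2.** *If $d$ is Kalmanson, then for all $s$, $P$ and $h\in\Delta_s$,*
$$R_P(\psi(h))-R_P^*\le K\Big(R_P(h)-\min_{\Delta_s}R_P\Big).\tag{3}$$
*In particular, the Wasserstein loss is calibrated. No deterministic decoder achieves a smaller constant for all Kalmanson metrics on $K$ tags.*

Integrating (3) over inputs gives the same bound for the excess risk of any predictor. The constant does not depend on $s$.

## 5 Statistical limits for other ground metrics

### 5.1 Three obstructions

For a set $S$, let $\delta_S(p,q)=|\mathbf 1_S(p)-\mathbf 1_S(q)|$. In the next definition all $\alpha$'s are nonnegative and all $\omega$'s are positive.

**Definition 5.1.**

- A *theta* consists of five points $a,b,c_1,c_2,c_3$ with
$$d(a,b)+d(c_i,c_j)>d(a,c_i)+d(b,c_j)\qquad\text{for all }i\ne j.\tag{4}$$
- A *wheel* consists of a hub $o$ and a rim $\mathbb Z/k\mathbb Z$, $k\ge5$, with
$$d=\sum_p\alpha_p\delta_{\{p\}}+\sum_i\omega_i\delta_{\{i,i+1\}}.$$
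- A *book* consists of six points $a_i,b_i$, $i=1,2,3$, with
$$d=\sum_p\alpha_p\delta_{\{p\}}+\sum_i\omega_i\delta_{\{a_i,b_i\}}+\omega\,\delta_{\{a_1,a_2,a_3\}}.$$

**Proposition 5.2.** *Every finite metric that is not Kalmanson contains a theta, a wheel or a book as a subspace.*

Finding such a subspace is not enough, because a decoder may use tags outside it. A parity argument handles all outside tags at once.

**Proposition 5.3.** *If $d$ is not Kalmanson, there are integer vectors $w_1,\dots,w_m\in V$, congruent modulo 2, such that no integer vector $v\in V$ in the same class modulo 2 satisfies*
$$\|w_t-v\|+\|w_t+v\|=2\|w_t\|\qquad\text{for all }t.\tag{5}$$

### 5.2 Inconsistency

**Theorem 5.4.** *Suppose $d$ is not Kalmanson.*

- *(i) For some $s$, the Wasserstein loss is not calibrated and some $P$ has $\min_{\Delta_s}R_P<R_P^*$. If $d$ contains a theta, one can take $s=4$.*
- *(ii) For all sufficiently large $s$, every calibrated convex surrogate has dimension at least $K$.*

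Part (ii) covers, on normalized predictions, the smoothed and relaxed losses of [1] and their combination $W_p^p+\alpha\,\mathsf{KL}$, for all parameter values. It covers training with a different ground metric. It also covers losses of the softmax output that are convex in the logits, since these depend only on $K-1$ logit differences.

These results concern exact consistency. For any metric, a bag $z$ nearest to $h$ satisfies $W(z,y)\le W(z,h)+W(h,y)\le2W(h,y)$ for all bags $y$. So the gap in (i) is at most a factor of 2.

## 6 Examples of ground metrics

**Metrics that can be decoded.** Every metric on at most four tags is Kalmanson: make the pairing of largest total length the crossing one. So are the 0–1 metric, distances on a cycle, and distances in a tree-shaped taxonomy, which are nonnegative sums of $\delta_S$ over arcs of a circular order. The digit metrics $|\kappa-\kappa'|^p$ of [1], for $0<p\le1$, satisfy (2) by monotonicity and concavity.

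**Lattices and word embeddings.** The five lattice points of the introduction form a theta, since $3>1+\sqrt2$ and $4>2\sqrt2$. The Flickr experiment in [1] uses Euclidean distances between unit vectors. Two poles and an equilateral triangle on the equator form a theta, since $2+\sqrt3>2\sqrt2$. Condition (4) is open. Hence $K$ independent unit vectors in $\mathbb R^n$, $n\ge3$, drawn from a fixed law of full support, contain a theta with probability tending to 1.

**Generic metrics.** Every wheel and every book contains four points on which two pairings have equal total length. A metric without such ties therefore either is Kalmanson or contains a theta. For these metrics, calibration of the Wasserstein loss for four tags implies calibration for any number of tags.

## 7 Conclusions and future work

The single-tag guarantee for the Wasserstein loss extends to all bags exactly for Kalmanson ground metrics. For those metrics decoding is lossless and takes linear time once the order is known. For all others, consistency requires more outputs or a nonconvex loss.

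We have not determined how many more outputs are needed. In particular, Theorem 5.4 does not exclude $K$ unnormalized outputs. The corresponding classifications for the target cost $d^p$ with $p>1$, and for labels without repeated tags, also remain open.

## A Lossless rounding

For a 1-Lipschitz function $f$, call a pair $p\ne q$ *tight* if $|f(p)-f(q)|=d(p,q)$. The *components of $f$* are the connected components of the graph of tight pairs.

The directions of the smallest face of $\mathrm{Lip}$ containing $f$ are the functions constant on each component. So an interior point of an edge has two components $S$ and $S^c$, and the edge is parallel to $\mathbf 1_S$. Call both $S$ and $S^c$ *edge sets*.

**Lemma A.1.** *Let a vertex $f$ of $\mathrm{Lip}$ satisfy $\langle f,x\rangle=\|x\|$. Suppose $x'\in V$ has $x'(S)\le0$ for every edge set $S$ with $x(S)\le0$. Then $\langle f,x'\rangle=\|x'\|$.*

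*Proof.* Each adjacent vertex is $f+\tau\mathbf 1_S$ with $\tau>0$ and $S$ an edge set. Optimality gives $x(S)\le0$, so $x'(S)\le0$. No adjacent vertex improves on $f$ for the objective $x'$, so $f$ is optimal. ∎

**Lemma A.2.** *In a circular order satisfying (2), every edge set is an arc.*

*Proof.* Let $f$ have components $S$ and $S^c$. Draw the tags on a circle and the tight pairs as chords. If $S$ is not an arc, two points of $S$ alternate with two points of $S^c$. The paths of tight chords joining these two pairs must meet. So a tight chord $pq$ in $S$ crosses a tight chord $p'q'$ in $S^c$.

Name the endpoints so that $f(p)>f(q)$ and $f(p')>f(q')$. By (2),
$$d(p,q)+d(p',q')=\big(f(p)-f(q')\big)+\big(f(p')-f(q)\big)\le d(p,q')+d(p',q)\le d(p,q)+d(p',q').$$
Thus $pq'$ is tight, although its ends lie in different components. This is a contradiction. ∎

*Proof of Proposition 4.1.* For an interval $S$ of $1,\dots,K$, telescoping gives $Z(S)\in\{\lfloor h(S)\rfloor,\lceil h(S)\rceil\}$. Taking complements gives the same for every arc. Since $y(S)$ is an integer, $h(S)\le y(S)$ implies $Z(S)\le y(S)$.

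Choose a vertex $f$ with $\langle f,h-y\rangle=W(h,y)$. By the two lemmas, $W(Z,y)=\langle f,Z-y\rangle$ for every value of $Z$. Now take expectations. ∎

*Proof of Corollary 4.2.* Proposition 4.1 gives $R_P(h)=\mathbb E R_P(Z)$, so $\min_{\Delta_s}R_P=R_P^*$. As a function of $U$, the bag $Z$ changes at most $K-1$ times. Hence $\psi(h)$ has probability at least $1/K$, and (3) follows because $R_P(Z)-R_P^*\ge0$. Since $B_s$ is finite, (3) implies calibration.

For sharpness take the 0–1 metric, $s=1$ and $h$ uniform. Given any decoder, let $P$ be uniform on the tags other than its output at $h$. The excess risk of that output is $1/(K-1)$, and that of $h$ is $1/(K(K-1))$. ∎

## B Minimal non-Kalmanson metrics

A *split* is a partition into two nonempty sets, which we name by either side. A family of splits is *weakly compatible* if it does not induce all three pairings of any four points. A metric is *totally decomposable* if it equals $\sum_{S\in\Sigma}\omega_S\delta_S$ with $\Sigma$ weakly compatible and all $\omega_S>0$. We use two known results.

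**Theorem B.1** ([17]; [16, Theorem 6]). *Kalmanson metrics are totally decomposable. A finite metric is totally decomposable if all its subspaces with at most five points are.*

**Theorem B.2** ([18], in the form of [19, Theorem 6 and Lemma 9]). *Suppose no circular order makes all the splits of a family into arcs. Then the splits induced on some subset include one of the following:*

- *all $\{i,i+1\}$, on a subset $\{o\}\cup\mathbb Z/k\mathbb Z$ with $k\ge3$;*
- *$\{a_1,b_1\},\{a_2,b_2\},\{a_3,b_3\}$ and $\{a_1,a_2,a_3\}$, on these six points.*

*Proof of Proposition 5.2.* Let $A$ be a minimal subspace that is not Kalmanson. Then $|A|\ge5$.

**Five points.** Number the points so that $1,2,3,4,5$ is a shortest closed tour. The diagonals of this pentagon form an odd cycle. We can therefore write $d(p,q)=r_p+r_q-\gamma_{pq}$ with $\gamma=0$ on the diagonals. The pentagon then has the largest $\gamma$-sum among all tours.

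The tour $1,2,4,3,5$ omits exactly the sides $23$ and $45$, and the tour $1,3,2,5,4$ uses exactly these sides. Compare the pentagon with these tours and their rotations. It follows that any two disjoint sides have nonnegative $\gamma$-sum, and so do the remaining three.

If all $\gamma_{pq}\ge0$, then (2) holds, because crossing chords are diagonals. So we may assume $\gamma_{12}<0$. This gives
$$\gamma_{34}>0,\quad\gamma_{45}>0,\quad\gamma_{23}+\gamma_{51}\ge0,\quad\gamma_{34}+\gamma_{51}>0,\quad\gamma_{23}+\gamma_{45}>0.$$
Each of the pairings $35|12$, $35|14$ and $35|24$ thus has strictly smaller $\gamma$-sum than the other two pairings of its points. This is (4) with $\{a,b\}=\{3,5\}$.

**At least six points.** By minimality and Theorem B.1, $d=\sum_{S\in\Sigma}\omega_S\delta_S$ on $A$, with $\Sigma$ weakly compatible. Let $\omega(ij|kl)$ be the total weight of the splits inducing $ij|kl$. Then
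$$d(i,k)+d(j,l)-d(i,j)-d(k,l)=2\omega(ij|kl)-2\omega(ik|jl).$$
One of the three pairings has weight zero, so (2) holds exactly when $\omega(ik|jl)=0$. Thus an order on a subset of $A$ satisfies (2) exactly when all induced splits are arcs.

By minimality, the subset given by Theorem B.2 is all of $A$. It remains to show that $\Sigma$ has no further split with at least two points on each side.

In the first configuration, $k\ge5$. Let $S\not\ni o$ be a side of a split in $\Sigma$ with $2\le|S|\le k-1$. Deleting $o$ forces the order of the rim, so $S$ is an arc of the rim. If $|S|\ge3$, delete instead an interior point $i$ of this arc. That forces the order $o,i+1,\dots,i-1$. The set $S\setminus\{i\}$ contains both neighbors of $o$, and omits $o$ and another point, so it is not an arc. Hence $|S|=2$, and $A$ is a wheel.

In the second configuration, we may permute the indices and exchange the letters. Up to these symmetries, a further split has one of the sides
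$$\{a_1,a_2\},\quad\{a_1,b_2\},\quad\{a_1,a_2,b_3\},\quad\{a_1,b_1,a_2\}.$$
Deleting $b_3$ forces the order $a_1,b_1,b_2,a_2,a_3$, in which none of these induces an arc. Hence $A$ is a book. ∎

## C The parity argument

### C.1 Tags outside the obstruction

Write $I(p,q)=\{x\in\mathcal K:d(p,x)+d(x,q)=d(p,q)\}$. Let $f$ be 1-Lipschitz on a subset $A\subset\mathcal K$. The *shadow* $\widehat C$ of a component $C$ of $f$ is the union of $C$ and all $I(p,q)$ with $pq$ a tight pair in $C$.

The largest and smallest 1-Lipschitz extensions of $f$ to $\mathcal K$ are
$$F^+(x)=\min_{p\in A}\big(f(p)+d(p,x)\big),\qquad F^-(x)=\max_{p\in A}\big(f(p)-d(p,x)\big).$$
They agree at $x$ exactly when $f(p)-f(q)=d(p,x)+d(x,q)$ for some $p,q\in A$, that is, when $x$ lies in a shadow.

**Lemma C.1.** *The shadows of $f$ are disjoint. Let $w$ be a nonnegative combination of vectors $e_p-e_q$ with $f(p)-f(q)=d(p,q)$. Suppose $v\in V$ satisfies $\|w-v\|+\|w+v\|=2\|w\|$. Then $v$ vanishes outside the shadows, and $v(\widehat C)=0$ for each component $C$.*

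*Proof.* Choose $F$ in the relative interior of the polytope of 1-Lipschitz extensions of $f$. A pair that is tight for $F$ is then tight, with the same sign, for every extension.

Suppose $x\in\widehat C$ and $x'\in\widehat{C'}$ satisfy $F(x)-F(x')=d(x,x')$, allowing $x=x'$. There are $p\in C$ and $q\in C'$ with $F(p)-F(x)=d(p,x)$ and $F(x')-F(q)=d(x',q)$. Adding gives $f(p)-f(q)\ge d(p,q)$, so $C=C'$. Thus distinct shadows are disjoint, and no tight pair of $F$ joins them.

Next let $x$ lie outside the shadows, and let $x'\ne x$. Consider the extensions $F_c=\max(F^-,\min(F^+,c))$ for $c\in\mathbb R$. If the intervals $[F^-(x),F^+(x)]$ and $[F^-(x'),F^+(x')]$ meet, then $F_c(x)=F_c(x')$ for some $c$. If they do not, varying $c$ in the first interval changes $F_c(x)$ but not $F_c(x')$. In either case $xx'$ is not tight for $F$.

So if $D$ is a shadow, or a single point outside the shadows, then $F\pm\varepsilon\mathbf 1_D$ is 1-Lipschitz for small $\varepsilon$.

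The form of $w$ gives $\langle F,w\rangle=\|w\|$. Therefore
$$2\|w\|=\langle F,w-v\rangle+\langle F,w+v\rangle\le\|w-v\|+\|w+v\|=2\|w\|,$$
and $F$ maximizes $\langle\cdot,w+v\rangle$. It follows that $(w+v)(D)=0$ for every such $D$. Since $w(D)=0$, the lemma follows. ∎

Now take 1-Lipschitz functions $f_1,\dots,f_m$ on $A$. For each $t$, *mark* at most one component of $f_t$. Call $x\in\mathcal K$ *admissible* if it lies in some shadow of $f_t$ for every $t$. Let $n(x)$ count the $t$ for which $x$ lies in the shadow of the marked component.

**Lemma C.2.** *Suppose $T\subset A$ meets every component of every $f_t$ in an even number of points. Suppose also that $n(x)$ is even for every admissible $x$, and that $\sum_{x\in T}n(x)\equiv2\pmod4$. Then the conclusion of Proposition 5.3 holds.*

*Proof.* Within each component of $f_t$, pair up the points of $T$ and join each pair by a tight path. Let $w_t$ be the sum of $e_p-e_q$ over the edges of these paths, oriented so that $f_t(p)>f_t(q)$. Then $w_t\equiv\mathbf 1_T\pmod2$.

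Suppose $v\equiv\mathbf 1_T\pmod 2$ satisfies (5). By Lemma C.1, $v$ is supported on admissible points and sums to zero on each marked shadow. Hence
$$0=\sum_xn(x)v(x)\equiv\sum_{x\in T}n(x)\equiv2\pmod4,$$
a contradiction. ∎

To prove Proposition 5.3, it remains to verify these hypotheses when $A$ is a theta, a book or a wheel.

### C.2 Thetas

Put $u_i=d(a,c_i)$ and $l_i=d(a,b)-d(b,c_i)\le u_i$. Condition (4) says that $u_i-l_j<d(c_i,c_j)$ for $i\ne j$. By the triangle inequality, it implies $l_j>-u_j$ and $u_i-d(a,b)<d(b,c_i)$.

For $J\subset\{1,2,3\}$ define
$$f_J(a)=0,\qquad f_J(b)=d(a,b)-\varepsilon,\qquad f_J(c_i)=\begin{cases}u_i,&i\in J,\\ l_i-\varepsilon,&i\notin J.\end{cases}$$
For small $\varepsilon>0$, the inequalities above show that $f_J$ is 1-Lipschitz. Its tight pairs are exactly $ac_i$ for $i\in J$ and $bc_j$ for $j\notin J$.

Use $J=\{1,2,3\},\{1\},\{2\},\{3\}$, and mark the component of $a$ each time. The set $T=\{a,c_1,c_2,c_3\}$ meets each component evenly, and $\sum_Tn=4+2+2+2=10$.

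We have $n(b)=0$. Any other admissible $x$ lies in some $I(a,c_i)$, by the first choice of $J$. If $x$ lies in no $I(b,c_j)$, admissibility gives $n(x)=4$. Otherwise, note that $I(a,c_i)$ and $I(b,c_j)$ are disjoint for $i\ne j$, since a common point would contradict (4). So $x$ lies in $I(a,c_i)$ for exactly one $i$, and $n(x)=2$.

The resulting vectors $w_t$ can be taken to be the differences of the four pairs in (1).

### C.3 Books

Put $\sigma_p=1$ on the $a$'s and $\sigma_p=-1$ on the $b$'s. The function $f_0(p)=\sigma_p(\omega/2+\alpha_p)$ is 1-Lipschitz, and its tight pairs are exactly the three pairs $a_ib_i$.

Fix $0<\varepsilon<\min(\omega/2,\omega_1,\omega_2,\omega_3)$. For each $k$, let $i<j$ be the other two indices and define
$$f_k(p)=\begin{cases}\sigma_p(\omega/2-\varepsilon)+\omega_i+\alpha_p,&p\in\{a_i,b_i\},\\ \sigma_p(\omega/2-\varepsilon)-\omega_j-\alpha_p,&p\in\{a_j,b_j\},\\ \sigma_p(\omega/2+\alpha_p),&p\in\{a_k,b_k\}.\end{cases}$$
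The pairs $a_ia_j$, $b_ib_j$ and $a_kb_k$ are tight. Every other pair has slack at least $\min(2\varepsilon,\omega_k-\varepsilon)$.

Mark $\{a_i,a_j\}$ for $f_k$, and mark nothing for $f_0$. The set $T=A$ meets each component in two points, and $\sum_Tn=6$.

By $f_0$, an admissible $x$ lies in $I(a_k,b_k)$ for exactly one $k$, so $f_k$ contributes nothing to $n(x)$. By $f_i$, the point lies in $I(a_j,a_k)$ or $I(b_j,b_k)$. By $f_j$, it lies in $I(a_i,a_k)$ or $I(b_i,b_k)$.

The two choices must use the same letter. For instance, a point of $I(a_j,a_k)\cap I(b_i,b_k)$ would give
$$d(a_j,a_k)+d(b_i,b_k)\ge d(a_j,b_k)+d(b_i,a_k),$$
whereas the right side exceeds the left by $2\omega$. Hence $n(x)\in\{0,2\}$.

### C.4 Wheels

Put $r_o=\alpha_o$ and $r_i=\alpha_i+\omega_{i-1}+\omega_i$. Distinct points have distance $r_p+r_q$, except that $d(i,i+1)=r_i+r_{i+1}-2\omega_i$.

**The set $T$.** Choose an odd $\ell$ with $k\le2\ell\le k+3$. Cut the rim into $2\ell-k\le3$ steps of length one and $k-\ell\ge2$ steps of length two. Arrange them so that every short step is next to a long one. Let $T$ consist of $o$ and the $\ell$ endpoints of the steps.

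For each step, choose three consecutive rim points that meet $T$ exactly in the endpoints of that step. Add the singleton $\{c\}$ for each rim point $c\notin T$ covered an odd number of times. The resulting list $\mathcal S$ covers every rim point evenly, and covers each point of $T\setminus\{o\}$ twice.

**Marked functions.** Let $S\in\mathcal S$ have center $i$. The function $d(o,\cdot)-d(i,\cdot)$ on $A$ is strictly largest at $i$. It is strictly larger at $i\pm1$ than at the remaining points. So there is a threshold $\tau$, not among its values, that it exceeds exactly on $S$. Put
$$f_S=\min\{d(o,\cdot),\ d(i,\cdot)+\tau\}.$$
If $f_S(p)-f_S(q)=d(p,q)$, the term attaining the minimum at $q$ also attains it at $p$. So no tight pair joins $S$ to $A\setminus S$. These two sets are the components, connected through $i$ and $o$ respectively.

Mark $S$. The other shadow is $\bigcup_{c\in A\setminus S}I(o,c)$.

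**Unmarked functions.** Include $d(p,\cdot)$ for every $p\in A$. It has one component, with shadow $\bigcup_{q\in A}I(p,q)$.

For each rim point $i$, include also the function
$$g_i(o)=-r_o,\quad g_i(i)=2\omega_{i-1}-r_i,\quad g_i(i+1)=2\omega_{i+1}-r_{i+1},\quad g_i(c)=r_c\ \text{otherwise}.$$
This is the smallest 1-Lipschitz extension of $d(o,\cdot)-r_o$ from $A\setminus\{i,i+1\}$. It also has one component.

All components meet $T$ evenly, and $\sum_Tn=2\ell\equiv2\pmod 4$.

**Admissible points.** Let $x$ be admissible and put $\eta=d(o,x)-r_o$. For each rim point $c$ we have $d(x,c)\ge r_c-\eta$, with equality exactly when $x\in I(o,c)$. Let $J$ be the set of rim points with equality. It is nonempty because $x$ is in the shadow of $d(o,\cdot)$. Moreover, $x\in\widehat S$ exactly when $J\subset S$.

Suppose $\eta\le0$, and let $c$ be on the rim. Then $x\in I(c,p)$ for some $p\ne c$ in $A$. If $p=o$, then $c\in J$. Otherwise
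$$r_c+r_p\ge d(c,x)+d(x,p)\ge(r_c-\eta)+(r_p-\eta)\ge r_c+r_p,$$
and again $c\in J$. So $J$ is the whole rim, and $n(x)=0$.

Suppose $\eta>0$. Distinct $c,c'\in J$ satisfy $d(c,c')\le r_c+r_{c'}-2\eta$. So either $J$ is a singleton, or $J=\{i,i+1\}$ with $\eta\le\omega_i$.

In the second case, each other rim point $c$ is nonadjacent to one of $i$ and $i+1$. The triangle inequality then gives $d(x,c)\ge r_c+\eta$. Substituting in the definition of $g_i$, we get
$$g_i(p)-d(p,x)\le-\eta<g_i(p)+d(p,x)\qquad\text{for all }p\in A.$$
For $p=i$, the left inequality uses $r_i\ge\omega_{i-1}+\omega_i$ and $\eta\le\omega_i$, and similarly for $p=i+1$. The largest and smallest extensions of $g_i$ thus differ at $x$, contradicting admissibility.

Hence $J=\{c\}$, and $n(x)=n(c)$ is even. This completes the proof of Proposition 5.3. ∎

## D Lower bounds for calibration

*Proof of Theorem 5.4(i).* Take $w_1,\dots,w_m$ from Proposition 5.3. Choose an integer vector $u\equiv w_1\pmod2$ with $u\ge|w_t|$ coordinatewise for all $t$. Put $h=u/2$ and $s=h(\mathcal K)$. Then $y_t^\pm=h\pm w_t/2$ are bags. For a theta we use the bags (1), with $s=4$.

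For any $z$ of total mass $s$, the triangle inequality gives
$$\|z-y_t^+\|+\|z-y_t^-\|\ge\|w_t\|,\tag{6}$$
with equality at $z=h$. Let $\Lambda=\{z\in\mathbb Z^K:z(\mathcal K)=s\}$, allowing negative entries. For each $z\in\Lambda$, Proposition 5.3 with $v=2(z-h)$ shows that (6) is strict for some $t$. If $P_0$ picks $t$ and the sign uniformly, then
$$R_{P_0}(z)>R_{P_0}(h)\qquad\text{for all }z\in\Lambda.\tag{7}$$

Now let $\psi$ be any decoder, and choose $t$ for which (6) is strict at $\psi(h)$. Under the uniform law on $y_t^\pm$, the prediction $h$ minimizes the Wasserstein risk, while $\psi(h)$ is worse than the bag $y_t^+$. So the loss is not calibrated. ∎

For part (ii) we use the following bound.

**Theorem D.1** ([4, Theorem 16]). *Let $z$ be an optimal bag for $P$. Let $\mu$ be the dimension of the space of directions $q$ such that, for small $\varepsilon$, both $P\pm\varepsilon q$ are distributions for which $z$ is optimal. Then every calibrated convex surrogate has dimension at least $|\operatorname{supp}P|-\mu-1$.*

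These directions are the vectors on $\operatorname{supp}P$ orthogonal to $\mathbf 1$ and to the differences $W(z',\cdot)-W(z,\cdot)$ for all optimal bags $z'$. The differences are orthogonal to $P$, while $\mathbf 1$ is not. So the bound equals the rank of the differences. Equivalently, it is the dimension, modulo constants, of the span of the functions $W(\cdot,y)$, $y\in\operatorname{supp}P$, restricted to the optimal bags.

*Proof of Theorem 5.4(ii).* We construct a distribution for which this dimension is at least $K$. Keep $h$ and $\Lambda$ as above, and let $\mathcal Y$ be the set of all $y_t^\pm$. For any weights $q$, write $R_q(z)=\sum_yq_y\|z-y\|$. For a distribution $Q$ on $\mathcal Y$ and $g\in\mathrm{Lip}$, put
$$G_{Q,g}(z)=R_Q(z)-R_Q(h)-\langle g,z-h\rangle.$$

**Step 1: finitely many points suffice.** Associate with $z\in\Lambda$ the vector of positive and negative parts of the integers $(z-y)(S)$, for $y\in\mathcal Y$ and $S\subset\mathcal K$. By Dickson's lemma, there is a finite $\Lambda_0\subset\Lambda$ such that the vector of each $z$ dominates that of some $z'\in\Lambda_0$.

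For such a pair, $(z-y)(S)\le0$ implies both $(z'-y)(S)\le0$ and $(z-z')(S)\le0$. Lemma A.1 gives $\|z-y\|=\|z'-y\|+\|z-z'\|$. Since $\langle g,z-z'\rangle\le\|z-z'\|$, we get $G_{Q,g}(z)\ge G_{Q,g}(z')$ for all $Q$ and $g$.

**Step 2: a linear program.** Maximize $c$ over distributions $Q$ on $\mathcal Y$, functions $g\in\mathrm{Lip}$ and reals $c$, subject to $c\le G_{Q,g}(z)$ for all $z\in\Lambda_0$. By (7), the optimum is positive. Fix an optimal vertex $(Q,g,c)$. By Step 1, $c=\min_\Lambda G_{Q,g}$. Let $O\subset\Lambda$ be the set of minimizers.

We claim that $Q$ is not a point mass. Suppose it is concentrated at $y$. Replace each tag of $y$ by a random source, drawn in proportion to the mass sent to that tag by an optimal plan from $h$. The resulting bag $Z$ has $\mathbb EZ=h$ and $\mathbb E\|Z-y\|\le\|h-y\|$. So $\mathbb E\,G_{Q,g}(Z)\le0<c$, a contradiction.

**Step 3: independence on $O$.** Let $q$ be supported on $\operatorname{supp}Q$ with sum zero, and let $\gamma$ be a function modulo constants. Suppose $R_q-\langle\gamma,\cdot\rangle$ is constant on $O$. We show that $q=0$ and $\gamma=0$.

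Consider an active Lipschitz constraint $g(i)-g(j)=d(i,j)$. Take $z\in O$ and put $z'=z+e_i-e_j$. For each $y$,
$$\|z'-y\|\le\|z-y\|+d(i,j),$$
so $G_{Q,g}(z')\le c$. Therefore $z'\in O$, and equality holds above for all $y\in\operatorname{supp}Q$. As $q$ sums to zero, $R_q(z')=R_q(z)$, and hence $\gamma(i)=\gamma(j)$.

Let $c'$ be the constant value of $G_{q,\gamma}$ on $O$. Moving from $(Q,g,c)$ in either direction along $(q,\gamma,c')$ preserves every active constraint. Since $(Q,g,c)$ is a vertex, this direction is zero.

By Step 2, a nonzero $q$ with the stated support and sum exists. So $R_q$ and a basis of the $K-1$ linear functions are independent modulo constants on $O$. They remain independent on some finite subset $O_0\subset O$.

**Step 4: realizing the linear term by labels.** Fix $z_0\in O_0$. For each vertex $f$ of $\mathrm{Lip}$, choose an integer vector $\xi_f\in V$ in the interior of its normal cone. Put $y_f=z_0-N\xi_f$, with $N$ a large integer. Then
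$$\|z-y_f\|\ge\langle f,z-y_f\rangle\ \text{ on }\Lambda,\qquad\text{with equality on }O_0.$$
The vertices sum to zero and $-g\in\mathrm{Lip}$, so $-g=\sum_f\beta_ff$ with every $\beta_f>0$.

Let $P$ be the normalization of the measure obtained from $Q$ by adding mass $\beta_f$ at each $y_f$. Up to a positive factor and an additive constant, $R_P\ge G_{Q,g}$ on $\Lambda$, with equality on $O_0$. Every point of $O_0$ therefore minimizes $R_P$ over $\Lambda$.

On $O_0$ and modulo constants, the losses $\|\cdot-y\|$ for $y\in\operatorname{supp}P$ span $R_q$ and all linear functions. This span has dimension at least $K$.

Finally, translate $O_0$ and $\operatorname{supp}P$ by one nonnegative integer vector, large enough to make all their points bags. Distances are unchanged, and any sufficiently large bag size can be reached in this way. Theorem D.1 now gives the result. ∎
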